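# Flatter, faster still: correlated label noise is nearly as fast as feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise moves an overparametrized network along its manifold of minimizers toward a smaller Hessian trace. For learning rate $\eta$ and noise size $\epsilon$, Cowsik, Can and Glorioso argued that well-tuned momentum completes this motion in about $(\eta\epsilon)^{-2/3}$ steps. Their noise is redrawn independently at every step. We ask how fast the motion can be if the draws are correlated in time but are still generated without looking at the model. For $\eta\le\epsilon$, even a controller that knows the model and watches the weights needs order $(\eta\epsilon)^{-1/2}$ steps. We show that this knowledge is almost worthless. For every $\delta>0$ we construct one label-noise process and one momentum schedule that reproduce the trace-minimizing flow in $(\eta\epsilon)^{-1/2}\epsilon^{-\delta}$ steps. They work for every smooth regression model whose Jacobian has full rank and whose Hessian eigenvalues do not cross near that flow. The noise first uses the flattening drift itself to move the unknown eigenvalues onto a known grid, and then drives them at resonance.

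## 1 Introduction

A network with more parameters than data has many interpolating solutions, and the optimizer decides which one is found. Label noise is among the best understood ways to influence this choice. Once the data are fitted, it slowly lowers the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). We study how short this second phase can be made.

Let $r:\mathbb R^D\to\mathbb R^P$ be the vector of residuals on $P$ labels, $J=\partial r$ its Jacobian, and $L=\frac12|r|^2$ the loss. Shifting the labels by $\epsilon\xi_k$ at step $k$ turns the heavy-ball method into

$$
\pi_{k+1}=\beta_k\pi_k-\nabla L(w_k)+\epsilon J(w_k)^\top\xi_k,\qquad w_{k+1}=w_k+\eta\pi_{k+1}. \tag{1}
$$

Throughout, $\beta_k\in[0,1]$ and $\xi_k\in[-1,1]^P$. Training starts with $\pi_0=0$ at a point $w_0$ of the manifold $\Gamma=\{w: r(w)=0,\ \operatorname{rank}J(w)=P\}$. For small independent noise, the weights follow, in a rescaled time $s$,

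$$
\frac{dY}{ds}=-P_L\nabla\operatorname{Tr}\nabla^2L(Y), \tag{2}
$$

where $P_L$ projects onto the tangent space of $\Gamma$.

Cowsik et al. (2022) identified two timescales for constant momentum: a relaxation time $(1-\beta)^{-1}$ and a drift time $(1-\beta)^2/(\eta\epsilon)^2$. Equating them gives their two-thirds law, with a training time of order $(\eta\epsilon)^{-2/3}$.

Label noise is injected on purpose, so its independence across steps is a design choice. Call a protocol $(\beta_k,\xi_k)$ *blind* if it is generated with no knowledge of $r$, of $w_0$ or of the iterates. How quickly can a blind protocol carry out the flow (2)? We determine the exponents of both $\eta$ and $\epsilon$.

**Notation.** We write $K=JJ^\top$. On $\Gamma$, its eigenvalues are the nonzero eigenvalues of $\nabla^2L$. The gradient along $\Gamma$ is $\nabla_\Gamma$, the nearest-point projection onto $\Gamma$ is $\Pi$, and $e_1,\dots,e_P$ is the standard basis of $\mathbb R^P$. We put $h=\sqrt\eta$ and say that $k$ steps have *duration* $kh$.

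### 1.1 Heuristic Explanation of the Speed Limit

Near $\Gamma$, an eigenvalue $\lambda$ of $K$ behaves as an oscillator of frequency $\omega=\sqrt\lambda$. An oscillation of amplitude $A$ pushes the weights along $-\nabla_\Gamma\lambda$ with a force of order $A^2$. Without friction, the displacement after a duration $t$ is of order $A^2t^2$. Setting this equal to one gives the following estimates.

| Label perturbation | $A^2$ after duration $t$ | Steps needed |
|---|---|---|
| Redrawn at every step | $\epsilon^2ht$ | $(\eta\epsilon)^{-2/3}$ |
| Redrawn about once per period | $\epsilon^2t$ | $\eta^{-1/2}\epsilon^{-2/3}$ |
| Kept in resonance | $\epsilon^2t^2$ | $(\eta\epsilon)^{-1/2}$ |

Holding each draw for a while thus improves the exponent of $\eta$. The exponent of $\epsilon$ is the difficult one. Resonance requires knowing $\omega$ to accuracy $\sqrt\epsilon$, and $\omega$ changes as soon as the weights move. Moreover, Plancherel's identity gives, for every signal $|f|\le1$,

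$$
\int\Big|\int_0^te^{i\omega t'}f(t')\,dt'\Big|^2d\omega\le2\pi t .
$$

On average over an unknown fixed frequency, no signal excites a free oscillator better than the second row. This suggests that blind noise cannot improve on $\epsilon^{-2/3}$.

### 1.2 Sorting an Unknown Frequency

That conclusion is false, because the signal can change $\omega$. Suppose $\omega$ is known to be one of $N$ equally spaced values. A bounded signal can contain every second one of these frequencies, each with amplitude about $N^{-1/2}$. If $\omega$ is among them, it drops by about $\epsilon^2t^4/N$, and otherwise it stays in place. The distance to the next candidate is about $1/N$, so $N$ cancels: *half of the candidates can be moved onto the other half in duration $\epsilon^{-1/2}$, at every scale.* After logarithmically many halvings, few enough candidates remain to drive all of them at resonance.

Two difficulties remain. First, the oscillator must not detune while it is being excited. We therefore reset the momentum at times that are turning points for all the candidates. This stops the motion along $\Gamma$ and preserves the oscillation. Second, the size of the drop contains an unknown factor. We try a list of guesses for this factor and correct the remaining error recursively.

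The **main contributions** are:

1. A blind protocol that follows (2) in $(\eta\epsilon)^{-1/2}\epsilon^{-\delta}$ steps, for any number of labels and parameters (Theorem 3.2).
2. A lower bound of order $(\eta\epsilon)^{-1/2}$ for all protocols, including those with feedback (Theorem 3.3).
3. A procedure that places an unknown Hessian eigenvalue on a prescribed grid without measuring it (Proposition 3.6).

## 2 Related Works

**Label noise and momentum.** Li et al. (2022) derived (2) as a limit of SGD. The closest work to ours is Cowsik et al. (2022), who derive the drift with momentum by sending $\epsilon\to0$ first, and then obtain the exponent $2/3$ by matching timescales. Wang et al. (2024) prove a limit theorem as $\eta\to0$. In the present parametrization it covers $1-\beta\asymp\eta^\gamma$ with $\gamma<1/2$, and hence drift times longer than $\eta^{-1}$. All of these use fresh noise at each step.

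**Other routes to flat minima.** Orvieto et al. (2022) obtain a Hessian-trace bias from anticorrelated perturbations of the weights. Flattening also results from large steps (MacDonald et al., 2025), momentum catapults (Phunyaphibarn et al., 2023) and loss-dependent steps (Caporali et al., 2026). In our setting the step size is small and fixed, and the labels supply the energy.

**Borrowed ideas.** The force exerted by fast transverse oscillations is classical (Rubin and Ungar, 1957; Bornemann, 1998). Momentum restarts are a standard optimization tool (O'Donoghue and Candès, 2015). Bounding a trigonometric sum by choosing random signs goes back to Salem and Zygmund (1954). Collecting an unknown state where a signal no longer affects it is the principle of Raman cooling (Kasevich and Chu, 1992), and a related idea underlies sensorless manipulation (Erdmann and Mason, 1988). We know of no earlier use of this principle on a Hessian spectrum.

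## 3 Theoretical Results

### 3.1 General setup

**Assumption 3.1.** The map $r$ is $C^\infty$. The solution of (2) with $Y(0)=w_0$ exists in $\Gamma$ on $[0,s_*]$. The number of distinct eigenvalues of $K$ is constant on a neighborhood in $\Gamma$ of this path.

The last condition holds when the spectrum is simple along the path. It also allows multiplicities that persist on $\Gamma$. Near the path, the distinct eigenvalues $\lambda_i$, the frequencies $\omega_i=\sqrt{\lambda_i}$ and the spectral projectors $E_i$ are then smooth. Define

$$
V_{ia}=|E_ie_a|^2\,\nabla_\Gamma\lambda_i,\qquad g_{ia}=V_{ia}\cdot\nabla_\Gamma\omega_i\ge0 .
$$

We call $g_{ia}$ the *gain*. The definitions give

$$
\sum_{i,a}V_{ia}=P_L\nabla\operatorname{Tr}\nabla^2L,\qquad |V_{ia}|^2\le2\omega_ig_{ia}. \tag{3}
$$

### 3.2 The optimal speed of label noise

**Theorem 3.2.** Fix $P$ and $\delta\in(0,\frac12]$. For all sufficiently small $\epsilon$ and all $0<\eta\le\epsilon$, one can construct from $(P,\delta,\epsilon,\eta)$ alone

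- a deterministic schedule $\beta_k\in\{0,1\}$,
- a random sequence $\xi_k\in[-1,1]^P$ with $\mathbb E\xi_k=0$, and
- a number $\mathcal T\le(\eta\epsilon)^{-1/2}\epsilon^{-\delta}$

with the following property. For every $(r,w_0,s_*)$ satisfying Assumption 3.1, there are $C,\epsilon_1>0$ such that, whenever $\eta\le\epsilon\le\epsilon_1$,

$$
\max_{k\le s_*\mathcal T}\big|w_k-Y(k/\mathcal T)\big|\le\frac{C}{\sqrt{\log(1/\epsilon)}}
$$

with probability at least $1-C\epsilon^{\delta/28}$.

The limiting path is that of ordinary label noise, so the speedup leaves the implicit bias unchanged. The next result shows that neither exponent can be improved.

**Theorem 3.3.** Let $r$ be smooth and $w_0\in\Gamma$. There are $c,C>0$ such that the following hold for small $\epsilon$ and $\eta\le\epsilon$.

(a) For all sequences $\beta_k\in[0,1]$ and $\xi_k\in[-1,1]^P$, however they are chosen,
$$|w_k-w_0|\le C\eta\epsilon k^2\qquad\text{for }k\le c(\eta\epsilon)^{-1/2}.$$

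(b) If $\xi_k$ has mean zero given $\beta_k$ and the past, then for $k\le1/\eta$ and $0<\varrho\le1$,
$$\mathbb P\Big(\max_{j\le k}|w_j-w_0|\ge\varrho\Big)\le C\eta\epsilon k^{3/2}/\varrho .$$

Part (b) is included for comparison. For $\eta\le\epsilon^2$, fresh noise needs order $(\eta\epsilon)^{-2/3}$ steps even with restarts, so the correlations in Theorem 3.2 are essential.

The range $\eta\le\epsilon$ contains the regime of the two-thirds law, in which $\eta\to0$ at a fixed noise level. Theorem 3.2 is proved in Appendices A–C and Theorem 3.3 in Appendix D.

### 3.3 Pulses

Set

$$
\ell=\lceil\log(1/\epsilon)\rceil,\qquad Q=\lceil\epsilon^{-\delta/14}\rceil,\qquad u=Q^3\sqrt\epsilon .
$$

Every power of $\ell$ is eventually smaller than any given positive power of $Q$, and $\sqrt\epsilon=O(Q^{-14})$. From now on $\epsilon$ is small. Implied constants are uniform in $\eta\le\epsilon$ and on a fixed compact neighborhood of the path $Y$.

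A *segment* is a run of steps with $\beta=0$ at the first step and $\beta=1$ at the others. Prescribed durations are rounded down to multiples of $h$. Fix a nonnegative $\phi\in C_c^\infty(0,1)$ with $\int\phi=2$, and put

$$
\psi(x)=\tfrac12\int\phi(t)\cos(xt)\,dt .
$$

This function decays faster than any power. It satisfies $|\psi|\le1$, $\psi(x)=1+O(x^2)$, and $\psi\ge\frac12$ on $[-1,1]$.

**Definition 3.4.** A *pulse* is specified by:

- a label $a$ and a spacing $\Delta\in[Q^4u,1]$;
- a possibly empty, $\Delta$-separated set $\mathcal S\subset[1/\ell,2\ell]$ of diameter at most one, whose elements $\nu$ are called *tones* and carry weights $\chi_\nu\in[0,1]$;
- a period $\tau\in h\mathbb N$, a number of periods $n$, and a strength $d$.

With $T=n\tau$, we require

$$
Q\le\tau\Delta\le Q^4,\qquad T\le1/u,\qquad u/\ell\le d\le\min\{1/Q,\ \ell n^2Q^4u\}. \tag{4}
$$

Put $A=\epsilon T\sqrt\Delta/\ell$ and

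$$
f(t)=\frac{\sqrt\Delta}{\ell}\,\phi(t/\tau)\sum_{\nu\in\mathcal S}\varsigma_\nu\chi_\nu\sin(\nu t),
$$

where the signs $\varsigma_\nu=\pm1$ are chosen so that $|f|\le1$ (Lemma A.1). The pulse has three phases.

1. *Loading:* $n$ segments of duration $\tau$. Step $k=0,1,\dots$ of each segment uses $\xi=f(\tau-kh)e_a$.
2. *Coasting:* one segment of duration $T_c=\sqrt{8d}/A$, with $\xi=0$.
3. *Cooling:* $\ell^4$ segments of duration $1/\ell$, with $\xi=0$.

We say that $\omega_i$ is *in range* if, at the start of the pulse, it lies within $Q/\tau$ of a tone.

**Proposition 3.5.** Let a pulse start at $w$ with $|r(w)|\le\epsilon^2$ and end at $w'$. Put $y=\Pi(w)$ and $y'=\Pi(w')$.

(a) All iterates stay within $O(d)$ of $y$, and $|r(w')|\le\epsilon^2$.

(b) If no frequency is in range, then $y'-y=O(Q^{-7}u)$.

(c) If only $\omega_i$ is in range, there is a real number $R$ with $|R|\le2$ such that

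$$
y'-y=-d\big(R^2V_{ia}+O(Q^{-1/4})\big),\qquad \omega_i(y')-\omega_i(y)=-d\big(R^2g_{ia}+O(Q^{-1/4})\big).
$$

Let $\nu$ be the tone nearest to $\omega_i$. If $n=1$, then $|R|=\chi_\nu|\psi(\tau(\omega_i-\nu))|$. For any $n$,

$$
|R|=\chi_\nu+O(1/Q)\quad\text{if}\quad \nu\tau\in2\pi\mathbb Z+O(h)\ \text{ and }\ T|\omega_i-\nu|\le Q^{-1/2}. \tag{5}
$$

### 3.4 The protocol

The protocol repeats a *round*, with fresh randomness each time. A round contains one *block* for each label $a$ and each integer $b\in[4,\ell^2]$. All pulses of this block use the label $a$, and tones outside $[(b-3)/\ell,(b+3)/\ell]$ are discarded. Weights equal one unless stated otherwise.

Put $G=Q^4$, $\Delta_j=2^jGu$ and $p=\lceil\log_2\ell\rceil$. Let $j_*$ be the largest $j$ with $\Delta_j\le Q^{-2}$. A block is built from three operations.

**Sweep.** The $q$-th sweep of the block draws an independent uniform integer $Z_q\in[2qQ^2,(2q+1)Q^2)$. For each $\theta=G,G-1,\dots,3Q$ in turn, it applies $\ell^3$ pulses with

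$$
\Delta=\Delta_0,\qquad\tau=1/u,\qquad n=1,\qquad d=u/\ell .
$$

The tones are $u(\theta+G\mathbb Z)$ if $\theta\le G-Z_q$. Otherwise there are no tones.

**Shift.** Given a guess $\hat g\in[1/\ell,\ell]$ and $j<j_*$, the shift $M_j$ is one pulse whose tones are the odd multiples of $\Delta_j$, with

$$
\Delta=\Delta_j,\qquad\tau=2\pi Q/\Delta_j,\qquad n=2^j,\qquad d=(1-2^{-p-1})\Delta_j/\hat g .
$$

**Kick.** This is one pulse with $d=1/Q$ and with $\Delta,\tau,n$ given by the preceding formulas at $j=j_*$. Its tones are the multiples $\nu$ of $\Delta_{j_*}$ with $|\ell\nu-b|\le1$. Their weights are $\chi(\ell\nu-b)$, where $\chi(x)=\cos(\pi x/2)\mathbf 1_{|x|\le1}$.

All these pulses satisfy (4). For a given guess, let $S_0$ be one sweep, and define

$$
S_{j+1}:\quad\text{run }S_j,\ \text{ then }M_j,\ \text{ then }S_{\max(j-p,0)}. \tag{6}
$$

The block runs $S_{j_*}$ once for each guess $\hat g=\ell^{-1}(1+2^{-p-3})^m\le\ell$, $m=0,1,\dots$, and ends with the kick. Finally, we multiply the whole sequence $(\xi_k)$ by one independent random sign. This gives it mean zero and only changes the signs $\varsigma_\nu$. No duration depends on the random choices, so $(\beta_k)$ is deterministic.

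**Proposition 3.6.** A block contains at most $Q^{1/4}$ sweeps, and fewer shifts. If it starts with $|r|\le\epsilon^2$, the weights move by $O(Q^{-3/2})$ before the kick. Suppose also that $|\ell\omega_i-b|\le\frac52$ and $g_{ia}\ge1/\ell$ at its start. Then, with conditional probability at least $1-3Q^{-3/4}$, the kick begins with $\omega_i$ within $3Q^{9/4}u$ of a multiple of $\Delta_{j_*}$.

Thus a frequency that was unknown ends within roughly $\sqrt\epsilon$ of a grid whose spacing is of order $Q^{-2}$.

### 3.5 A solvable example

Take the vector UV model with a nonzero target, $r(U,V)=U\cdot V-1$. Here $P=1$, and the only nonzero Hessian eigenvalue on $\Gamma$ is $\lambda=|U|^2+|V|^2$. Its sublevel sets are compact, so Assumption 3.1 holds for every $w_0\in\Gamma$ and every $s_*$.

Since $|\nabla_\Gamma\lambda|^2=4(\lambda^2-4)/\lambda$, the flow (2) satisfies

$$
\lambda(s)^2-4=\big(\lambda(0)^2-4\big)e^{-8s}.
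$$

For small $\epsilon$, the iterates therefore reach any given neighborhood of the flattest set $\{U=V\}\cap\Gamma$ in $O(\mathcal T)$ steps, with high probability. The same label sequence serves every width and every initial sharpness.

## 4 Conclusion

Over all label perturbations of size $\epsilon$ and all momentum schedules, the optimal flattening time for $\eta\le\epsilon$ is $(\eta\epsilon)^{-1/2}$, up to an arbitrarily small power of $\epsilon$. Reaching it requires no information about the model.

The result concerns exponents. The construction needs extremely small $\epsilon$ and is not proposed as a practical optimizer. It treats the full-batch square loss and excludes eigenvalue crossings. We do not know whether the factor $\epsilon^{-\delta}$ can be removed, or whether constant momentum suffices.

## References

- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
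- F. Bornemann. *Homogenization in Time of Singularly Perturbed Mechanical Systems.* Springer, 1998.
- F. Caporali, J. Altschuler, B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475, 2026.
- A. Cowsik, T. Can, P. Glorioso. Flatter, faster: scaling momentum for optimal speedup of SGD. arXiv:2210.16400, 2022.
- A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- M. Erdmann, M. Mason. An exploration of sensorless manipulation. *IEEE J. Robotics and Automation* 4, 1988.
- M. Kasevich, S. Chu. Laser cooling below a photon recoil with three-level atoms. *Phys. Rev. Lett.* 69, 1992.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- L. MacDonald et al. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. NeurIPS, 2025.
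- B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15, 2015.
- A. Orvieto, H. Kersting, F. Proske, F. Bach, A. Lucchi. Anticorrelated noise injection for improved generalization. ICML, 2022.
- P. Phunyaphibarn, J. Lee, B. Wang, H. Zhang, C. Yun. Gradient descent with Polyak's momentum finds flatter minima via large catapults. arXiv:2311.15051, 2023.
- H. Rubin, P. Ungar. Motion under a strong constraining force. *Comm. Pure Appl. Math.* 10, 1957.
- R. Salem, A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Math.* 91, 1954.
- R. Wang, S. Malladi, T. Wang, K. Lyu, Z. Li. The marginal value of momentum for small learning rate SGD. ICLR, 2024.

## Appendix A: Response to a pulse

We call a quantity *negligible* if it is $O(\epsilon^N)$ for every $N$. The conditions (4) imply

$$
\begin{gathered}
\epsilon\le A/n,\qquad A\le d,\qquad AT\le Q^{-6},\qquad A^2\tau T\le Q^{-8}u,\\
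T_c\ge\epsilon^{-1/4},\qquad AT_c=O(Q^{-1/2}),\qquad \max(n,\tau)\,\epsilon\le\sqrt\epsilon .
\end{gathered}\tag{7}
$$

**Lemma A.1.** The signs in Definition 3.4 can be chosen so that $|f|\le1$.

*Proof.* Take independent random signs. Since $|\mathcal S|\le2/\Delta$, Hoeffding's inequality gives $\mathbb P(|f(t)|>\frac12)\le2e^{-c\ell^2}$ for each $t$. Both $\tau$ and $\sup|f'|$ are at most $1/\epsilon$. A union bound over a grid of spacing $\epsilon/2$ completes the proof. ∎

### A.1 Equations near the manifold

For any sequence, write

$$
\dot x_k=\frac{x_k-x_{k-1}}h,\qquad\ddot x_k=\frac{x_{k+1}-2x_k+x_{k-1}}{h^2}.
$$

Index each segment from zero and use the convention $w_{-1}=w_0$ in that segment. Then (1) becomes $\ddot w_k=-J(w_k)^\top(r_k-\epsilon\xi_k)$ with $\dot w_0=0$, where $r_k=r(w_k)$.

Put $y_k=\Pi(w_k)$ and $\rho_k=|r_k|+|\dot w_k|+\epsilon|\xi_k|$. For smooth $F$, Taylor's formula gives

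$$
\frac{F(w_{k+1})-2F(w_k)+F(w_{k-1})}{h^2}=\partial F[\ddot w_k]+\tfrac12\partial^2F[\dot w_k,\dot w_k]+\tfrac12\partial^2F[\dot w_{k+1},\dot w_{k+1}]+O(\rho_k^3),
$$

with the derivatives taken at $w_k$.

The pair $(\Pi,r)$ is a coordinate system near $\Gamma$. Since $\Pi$ is constant on normal fibers, $\partial\Pi(w)[z]=0$ and $\partial^2\Pi(w)[z,z]=0$ whenever $z$ is normal to $\Gamma$ at $\Pi(w)$. In particular, $\partial\Pi(w)J(w)^\top=O(|r(w)|)$. Taking $F=r$ and $F=\Pi$, we obtain

$$
\ddot r_k=-K(y_k)(r_k-\epsilon\xi_k)+O(\rho_k^2),\qquad\ddot y_k=O(\rho_k^2),\qquad|\dot w_k|=O(|\dot r_k|+|\dot y_k|). \tag{8}
$$

We also need the leading term of $\ddot y_k$ when $\xi_k=0$. Write $w_k=y_k+z$. Then $z=J^\dagger r_k+O(\rho_k^2)$, where $J^\dagger=J^\top K^{-1}$, and

$$
\nabla L(w_k)=\nabla^2L(y_k)z+\tfrac12\partial^2(\nabla L)[z,z]+O(\rho_k^3).
$$

The first term is normal. The tangential part of $\dot w_k$ is $\dot y_k+O(\rho_k^2)$, and the same holds for $\dot w_{k+1}$. Hence, with coefficients evaluated at $y_k$,

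$$
\ddot y_k=-\tfrac12P_L\partial^2(\nabla L)[J^\dagger r_k,J^\dagger r_k]+O(\rho_k|\dot y_k|+\rho_k^3). \tag{9}
$$

If $x$ lies in the range of $E_i$, then $J^\dagger x$ lies in the $\lambda_i$-eigenspace of $\nabla^2L=J^\top J$ and has squared norm $|x|^2/\lambda_i$. The multiplicity of $\lambda_i$ is locally constant on $\Gamma$, so first-order eigenvalue perturbation gives

$$
P_L\partial^2(\nabla L)[J^\dagger x,J^\dagger x]=\frac{|x|^2}{\lambda_i}\nabla_\Gamma\lambda_i . \tag{10}
$$

### A.2 The frozen oscillator

Consider $\ddot x=-\lambda(x-\epsilon\zeta_k)$ with constant $\lambda=\omega^2$. Define $\tilde\omega=\omega+O(\eta)$ by $2-2\cos(h\tilde\omega)=\eta\lambda$. A segment of duration $t=mh$ ends at

$$
x_m=\mu(t)x_0+\frac{\epsilon\lambda h^2}{\sin(h\tilde\omega)}\sum_{k<m}\sin\big(\tilde\omega(t-kh)\big)\zeta_k, \tag{11}
$$

where

$$
\mu(t)=\cos(\tilde\omega t)-\tan(h\tilde\omega/2)\sin(\tilde\omega t),\qquad|\mu(t)|\le1+O(\eta).
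$$

Without forcing, the form

$$
\mathcal E=|x|^2-h\,x\cdot\dot x+|\dot x|^2/\lambda
$$

is conserved within a segment. It is comparable to $|x|^2+|\dot x|^2$, and resetting $\dot x$ to zero multiplies it by at most $1+O(\eta)$. Since $n\eta\le\sqrt\epsilon$, the unforced propagator is uniformly bounded over the whole loading phase.

### A.3 Loading

**Lemma A.2.** Let $B=A/n$ if no frequency is in range, and $B=A$ otherwise. During loading, $\rho_k=O(B)$ and $y_k-y=O(Q^{-8}u)$. At the end of loading,

$$
r=A\sum_{i\text{ in range}}\omega_iR_iE_ie_a+O(Q^{-6}B),\qquad R_i=\varsigma_\nu\chi_\nu\,\psi\big(\tau(\omega_i-\nu)\big)\,\frac1n\sum_{j<n}\mu_i(\tau)^j,
$$

where $\nu$ is the tone nearest to $\omega_i$.

*Proof.* First replace the equation for $r$ in (8) by the linear equation with the constant matrix $K(y)$. For $|\theta|\le3\ell$, Poisson summation gives

$$
h\sum_{t\in h\mathbb Z}\phi(t/\tau)\cos(\theta t)=2\tau\psi(\tau\theta)+\text{negligible}.
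$$

Insert $f$ in (11) and expand each product of sines. A tone $\nu$ contributes a multiple of $\psi(\tau(\tilde\omega_i-\nu))-\psi(\tau(\tilde\omega_i+\nu))$. By (4) and the decay of $\psi$, all these terms are negligible, except for the first term of the nearest tone when $\omega_i$ is in range. In that case the forcing adds

$$
\frac An\,\omega_i\big(\varsigma_\nu\chi_\nu\psi(\tau(\omega_i-\nu))+O(\sqrt\epsilon)\big)E_ie_a
$$

in each segment. Summing over the $n$ segments gives the stated end value for the linear equation. The initial residual contributes $O(\epsilon^2)$, which fits in the error.

Inside a segment, summation by parts bounds every partial sum of $h\phi(t/\tau)e^{i\theta t}$ by $O(\min(\tau,1/|\theta|))$. The forced part of $(r,\dot r)$ is therefore

$$
O\Big(\frac{\epsilon\sqrt\Delta}{\ell}\Big(\tau+\frac\ell\Delta\Big)\Big)=O(A/n).
$$

So the linear solution is $O(B)$ at all times.

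Now return to the true iterates. Suppose that $\rho_k\le C_0B$ and $|y_k-y|\le Q^{-6}u$ up to some step. Because $\dot y$ vanishes at the start of every segment, (7) and (8) give, through the next step,

$$
\dot y_k=O(B^2\tau)=o(B),\qquad y_k-y=O(B^2\tau T)=O(Q^{-8}u).
$$

The equation for $r$ differs from the linear one by a force $O(B^2+BQ^{-6}u)$. The propagator is bounded, so $(r,\dot r)$ differs from the linear solution by at most $O(T)$ times this force, which is $O(Q^{-6}B)$. Together with $\epsilon\le B$, this gives $\rho_k\le(C_1+o(1))B$ with $C_1$ independent of $C_0$. Choosing $C_0>C_1$ closes the induction. ∎

### A.4 Coasting and cooling

**Lemma A.3.** Suppose coasting starts with $|r|\le B'$, where $B'=O(A)$. During coasting and cooling, $\rho_k=O(B')$ and $y_k$ moves by $O(B'^2T_c^2)$. At the end, $|r|\le\epsilon^2$.

If coasting starts with $r=x+O(Q^{-6}A)$, where $x$ lies in the range of $E_i$, then the total displacement of $y_k$ is

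$$
-\frac{d\,|x|^2}{A^2\lambda_i}\nabla_\Gamma\lambda_i+O(dQ^{-1/4}).
$$

*Proof.* Let $\mathcal E_j$ be the form of Section A.2, evaluated on $(E_j(y_k)r_k,E_j(y_k)\dot r_k)$ with $\lambda=\lambda_j(y_k)$. By (8) and $y_{k+1}-y_k=O(h\rho_k)$, it changes by $O(h\rho_k^3)$ per step. As long as $\rho_k=O(B')$, its total change during coasting is $O(B'^3T_c)=O(B'^2Q^{-1/2})$. Also $\dot y_k=O(B'^2T_c)=O(B'Q^{-1/2})$. The same induction as in Lemma A.2 shows that $\rho_k=O(B')$ throughout, and the displacement is $O(B'^2T_c^2)$.

Under the additional hypothesis, it follows that $\mathcal E_i=|x|^2+O(A^2Q^{-1/2})$, and that $E_jr_k=O(AQ^{-1/4})$ for $j\ne i$. Equations (9) and (10) give

$$
\ddot y_k=-\frac{|E_ir_k|^2}{2\lambda_i}\nabla_\Gamma\lambda_i+O(A^2Q^{-1/4}). \tag{12}
$$

The coefficient $\nabla_\Gamma\lambda_i/\lambda_i$ may be frozen, since $y_k$ moves by $O(d)=O(1/Q)$.

By (8), the one-step increment of $(E_ir_k\cdot E_i\dot r_k)/\lambda_i$ is

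$$
h\big(\mathcal E_i-2|E_ir_k|^2+O(hA^2+A^3)\big).
$$

The quantity itself is $O(A^2)$, so summing gives

$$
h\sum_{k<m}|E_ir_k|^2=\tfrac12|x|^2mh+O\big(A^2(1+Q^{-1/2}mh)\big).
$$

Now sum (12) twice, starting from $\dot y_0=0$. The displacement is

$$
-\frac{|x|^2T_c^2}{8\lambda_i}\nabla_\Gamma\lambda_i+O(A^2T_c^2Q^{-1/4}).
$$

Since $A^2T_c^2=8d(1+O(h))$, this is the claimed value.

In a cooling segment, (8) and (11) show that $|r|$ is multiplied by at most $1-c\ell^{-2}+O(|r|)\le1-c\ell^{-2}/2$. After $\ell^4$ segments, $|r|\le e^{-c\ell^2/2}\le\epsilon^2$. Meanwhile $y_k$ moves by $O(\ell^4B'^2)$, which fits in both error terms because $T_c\ge\epsilon^{-1/4}$. ∎

**Proof of Proposition 3.5.** Part (a) follows from Lemmas A.2 and A.3, since $A\le d$ and $Q^{-8}u\le Q^{-7}d$.

For (b), take $B'=O(Q^{-6}A/n)$. The total displacement is $O(Q^{-8}u+Q^{-12}d/n^2)$, which is $O(Q^{-7}u)$ by (4).

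For (c), take $x=A\omega_iR_iE_ie_a$ and $R=R_i$. The change of $E_i$ during loading fits in the error allowed in Lemma A.3. This gives the formula for $y'-y$, and Taylor expansion gives the one for $\omega_i$. The bound $|R|\le2$ follows from $|\mu_i|\le1+O(\eta)$ and $n\eta\le\sqrt\epsilon$. The case $n=1$ is immediate.

Under the hypotheses of (5), the distance from $\tilde\omega_i\tau$ to $2\pi\mathbb Z$ is $O(Q^{-1/2}/n+\sqrt\epsilon)$. Hence $\mu_i(\tau)=1+O(Q^{-1}n^{-2}+\epsilon)$, and its first $n$ powers are $1+O(1/Q)$. Also $\psi(\tau(\omega_i-\nu))=1+O(1/Q)$. This proves (5). ∎

## Appendix B: Proof of the sorting property

**Size of a block.** Let $c_j$ be the number of sweeps in $S_j$, and put $c_j=1$ for $j<0$. Then $c_{j+1}=c_j+c_{j-p}$, and $S_j$ contains $c_j-1$ shifts.

Fix any $\alpha>1$. Since $p\to\infty$, we eventually have $\alpha^p(\alpha-1)\ge1$. Induction then gives $c_j\le\alpha^{j+p}$ for $j\ge-p$. As $j_*\le\ell$ and $\alpha$ is arbitrary, $c_{j_*}=\epsilon^{-o(1)}$. There are $O(\ell\log\ell)$ guesses, so a block has at most $Q^{1/4}$ sweeps. In particular, $Z_q\le3Q^{9/4}$.

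By Proposition 3.5(a), the motion before the kick is

$$
O\big(Q^{1/4}(\ell^3Gu+\ell Q^{-2})\big)=O(Q^{-3/2}).
$$

Assume now the additional hypotheses of Proposition 3.6. The last bound shows that $\omega_i$ stays at least $1/(4\ell)$ from the ends of the window of tones, so all tones used below are present. It also shows that $g=g_{ia}$ changes only by a factor $1+O(\ell Q^{-3/2})$. The other frequencies are a fixed distance away and are never in range.

Put $x=\omega_i/u$. Before sweep $q$, say that $x$ is *in cell $m$* if

$$
-Z_q<x-mG\le G-Z_q .
$$

The cells partition the line. Call the sweep *unlucky* if, for this $m$, we have $x-mG<-Z_q+3Q$. Given the past, at most $3Q$ of the $Q^2$ values of $Z_q$ are unlucky. With probability at least $1-3Q^{-3/4}$, no sweep in the block is unlucky. We work on this event.

After sweep $q$, say that $x$ is *parked at $m$* if $-Z_q<x-mG\le3Q$. Since $Z_{q+1}\ge Z_q+Q^2$, a point parked at $m$ is in cell $m$ for the next sweep, even if it first moves by one unit.

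**Lemma B.1.** A sweep that starts in cell $m$ ends parked at $m$.

*Proof.* Subtract $mG$ from $x$ and from the rescaled tones. Each pulse changes $x$ by $O(1/\ell)<1$. The pulses with nothing in range change it by $O(\ell^3GQ^{-7})<1$ in total.

For the upper bound, we show that $x\le\theta$ after the pulses at each offset $\theta\le G-Z_q$. Before these pulses, $x\le\theta+1$. This holds for the first such offset by the definition of the cell, and for later ones by induction. Whenever $|x-\theta|\le1$, Proposition 3.5(c) applies with $R^2\ge\frac14$ and $g\ge1/(2\ell)$, so the pulse lowers $x$ by at least $1/(10\ell^2)$. Within $20\ell^2+1\le\ell^3$ pulses we therefore have $x<\theta-1$. After that, $x$ cannot exceed $\theta$ at this offset. The last offset gives $x\le3Q$.

For the lower bound, being in range requires $x$ to be less than $2Q$ from a rescaled tone. Thus no point of $[-Z_q+2Q,\ Q]$ is ever in range. The sweep is not unlucky, so $x$ starts at or above $-Z_q+3Q$. It can enter this interval from above only at a point larger than $Q-1$, and its total motion inside the interval is less than one. Hence $x>-Z_q+3Q-1$ throughout. ∎

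Call a guess *accurate* if $1\le g/\hat g\le1+2^{-p-3}$ at the start of the block. At least one guess is accurate.

**Lemma B.2.** Suppose $S_j$ starts in cell $m$. If the guess is accurate, or if $2^j$ divides $m$, then $S_j$ ends parked at $2^j\lfloor m/2^j\rfloor$.

*Proof.* The case $j=0$ is Lemma B.1. Assume the claim up to $j$, and consider $S_{j+1}$. Its first part parks $x$ at $m'=2^j\lfloor m/2^j\rfloor$. Put $j'=\max(j-p,0)$.

Suppose $m'/2^j$ is even, as it is whenever $2^{j+1}$ divides $m$. Then $\omega_i$ is more than $\Delta_j/2>Q/\tau$ from every tone of $M_j$. By Proposition 3.5(b), $x$ remains in cell $m'$. Since $2^{j'}$ divides $m'$, the final part $S_{j'}$ parks it at $m'$, as required.

Suppose $m'/2^j$ is odd, so that the guess is accurate. Then $\nu=m'Gu$ is a tone of $M_j$, and $\nu\tau\in2\pi\mathbb Z+O(h)$. Also

$$
T|\omega_i-\nu|\le\frac{2\pi}{Q^3u}\cdot3Q^{9/4}u\le Q^{-1/2}. \tag{13}
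$$

By Proposition 3.5(c) and (5), the shift lowers $x/G$ by $2^j(1-2^{-p-1})(1+\vartheta)$, where

$$
|\vartheta|\le2^{-p-3}+O(\ell Q^{-1/4})\le2^{-p-2}.
$$

Put $m''=m'-2^j$, and let $Z$ be the integer drawn by the next sweep. After the shift,

$$
\frac{x+Z}G-m''\in2^{j-p}\big[\tfrac14,\tfrac34\big]+O(Q^{-7/4})\subset(0,2^{j-p}).
$$

So $x$ is in a cell whose index lies in $[m'',m''+2^{j'})$. Since $2^{j'}$ divides $m''$, the final part $S_{j'}$ parks it at $m''=2^{j+1}\lfloor m/2^{j+1}\rfloor$. ∎

Whatever the earlier runs have done, the run of $S_{j_*}$ with an accurate guess parks $x$ at a multiple of $2^{j_*}$. By the divisibility case of Lemma B.2, all later runs leave it parked there. This proves Proposition 3.6. ∎

## Appendix C: Proof of Theorem 3.2

**Number of steps.** Every pulse in the protocol has $d/\Delta\le2Q$ and $T\ge1/(Q^3u)$. Therefore

$$
T_c\le\frac{\ell\sqrt{8d/\Delta}}{\epsilon T}\le4\ell Q^{13/2}\epsilon^{-1/2},
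$$

and the whole pulse has duration at most $Q^7\epsilon^{-1/2}$. A round contains $O(P\ell^5Q^{17/4})\le Q^5$ pulses. Let $\mathcal T$ be $Q$ times the number of steps in a round. Then

$$
\mathcal T\le Q^{13}\epsilon^{-1/2}/h\le(\eta\epsilon)^{-1/2}\epsilon^{-\delta}.
$$

**One round.** Suppose a round starts near the path $Y$ with $|r|\le\epsilon^2$, and let $y$ be the projection of its starting point. Propositions 3.5(a) and 3.6 bound the motion during the round by $O(\ell^2/Q)$. Hence $\ell\omega_i$ and $V_{ia}$ vary by $O(\ell^3/Q)$. The parts of the blocks before their kicks contribute $O(\ell^2Q^{-3/2})$ in total.

Call the block $(a,b)$ *occupied* if $|\ell\omega_i(y)-b|\le2$ for some $i$. This $i$ is unique, and at most $5P^2$ blocks are occupied. The kicks of the other blocks have nothing in range and contribute $O(\ell^2Q^{-7}u)$. In particular, the motion during a round is always $O(1/Q)$.

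We claim that the kick of an occupied block displaces the projection by

$$
-\frac1Q\Big(\chi(\ell\omega_i(y)-b)^2\,V_{ia}(y)+O(\ell^{-1/2})\Big), \tag{14}
$$

except with conditional probability at most $3Q^{-3/4}$.

If $g_{ia}<1/\ell$ at the start of the block, then $V_{ia}=O(\ell^{-1/2})$ by (3). In this case (14) follows from Proposition 3.5(b) and (c), whatever the value of $R$.

Otherwise, outside the exceptional event, Proposition 3.6 gives a multiple $\nu$ of $\Delta_{j_*}$ satisfying (13). If $\nu$ is a tone of the kick, (5) gives $|R|=\chi(\ell\nu-b)+O(1/Q)$. If it is not, then nothing is in range and $\chi(\ell\nu-b)=0$. Since $\chi$ is Lipschitz, both cases give (14).

Now $\sum_b\chi(\ell\omega_i-b)^2=1$ for each $i$. Summing (14) and using (3), we find that the round ends with projection

$$
y'=y-\frac1Q\Big(P_L\nabla\operatorname{Tr}\nabla^2L(y)+O(\ell^{-1/2})\Big), \tag{15}
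$$

except with conditional probability $O(Q^{-3/4})$.

**All rounds.** Equation (15) is an Euler step for (2), of size $1/Q$. Run $\lceil s_*Q\rceil$ rounds, stopping if a round would start outside a fixed small neighborhood of the path. The expected number of rounds that violate (15) is $O(Q^{1/4})$. By Markov's inequality, there are at most $Q^{3/4}$ of them with probability $1-O(Q^{-1/2})$.

Each such round adds an error $O(1/Q)$. The vector field in (2) is Lipschitz near the path, so the discrete Gronwall inequality bounds the error at the starts of rounds by

$$
O(\ell^{-1/2}+Q^{-1/4})=O(\ell^{-1/2}).
$$

For small $\epsilon$, the process is therefore not stopped on this event. Within a round, the iterates move by $O(1/Q)$. Since $Q^{-1/2}\le\epsilon^{\delta/28}$, the theorem follows. ∎

## Appendix D: Proof of Theorem 3.3

Put $v_k=h\pi_k$ and $\nabla L_k=\nabla L(w_k)$, so that $w_{k+1}=w_k+hv_{k+1}$. Define

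$$
\mathcal H_k=L(w_k)+\tfrac12\big|v_k-\tfrac h2\nabla L_k\big|^2,\qquad\mathcal H_0=0 .
$$

Let $k_*$ be the first index with $|w_k-w_0|>1$ or $\mathcal H_k>1$. On bounded sets $|\nabla L|^2=O(L)$, so $|v_k|^2=O(\mathcal H_k)$ for $k\le k_*$. For $k<k_*$, the trapezoidal rule for $L(w_{k+1})-L(w_k)$ gives

$$
\mathcal H_{k+1}=L(w_k)+\tfrac12\big|v_{k+1}+\tfrac h2\nabla L_k\big|^2+\tfrac\eta8\big(|\nabla L_{k+1}|^2-|\nabla L_k|^2\big)+O(h^3|v_{k+1}|^3).
$$

Here $v_{k+1}+\frac h2\nabla L_k=\bar v_k+h\epsilon J(w_k)^\top\xi_k$, where $\bar v_k=\beta_kv_k-\frac h2\nabla L_k$. The vector $\bar v_k$ is a convex combination of $v_k-\frac h2\nabla L_k$ and $-\frac h2\nabla L_k$. Hence $|\bar v_k|^2\le|v_k-\frac h2\nabla L_k|^2+C\eta\mathcal H_k$, and

$$
\mathcal H_{k+1}\le(1+C\eta)\mathcal H_k+h\epsilon\,\bar v_k\cdot J(w_k)^\top\xi_k+C\eta\epsilon^2. \tag{16}
$$

(a) Inequality (16) implies $\sqrt{\mathcal H_{k+1}}\le(1+C\eta)\sqrt{\mathcal H_k}+Ch\epsilon$. For $k\le\min(k_*,1/\eta)$, this gives

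$$
\sqrt{\mathcal H_k}\le Ch\epsilon k,\qquad|w_k-w_0|\le C\eta\epsilon k^2 .
$$

Since $\eta\le\epsilon$, we have $(\eta\epsilon)^{-1/2}\le1/\eta$. For small $c$, the two bounds exclude $k_*\le c(\eta\epsilon)^{-1/2}$, which proves (a).

(b) The middle term of (16) now has conditional mean zero. Thus $\mathbb E\mathcal H_{k\wedge k_*}\le C\eta\epsilon^2k$ for $k\le1/\eta$. The expected length of the path up to step $k\wedge k_*$ is therefore at most $C\eta\epsilon k^{3/2}$. If the iterates reach distance $\varrho$ by step $k$, then either this length is at least $\varrho$ or $\mathcal H_{k\wedge k_*}>1$. Markov's inequality bounds the probability of each event by $C\eta\epsilon k^{3/2}/\varrho$. ∎
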